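# A short proof of the bias correction for score based Bayesian information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian posterior score information criterion (BPSIC) of Underhill and Smith (2016) rests on an asymptotic formula for the bias of a posterior averaged score. We give a short, self-contained proof of this formula. If the expected score is subtracted from the observed score before either is expanded, the quadratic terms cancel and the bias becomes a covariance of two sample sums. The terms of the BPSIC correction, in turn, reduce to a single trace. The argument uses neither the central limit theorem nor the two lemmas of Ando (2007) on which the original proof depends. Of the three covariance assumptions in the theorem, it needs only the trace of the first, and it shows that this condition is also necessary.

**Keywords:** Scoring rules, Bayesian model selection, Information criteria, Bias correction

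## 1 Introduction

An analyst who compares models by a score suited to her client will often evaluate that score on the same data that produced the posterior. The result is a biased guide to future performance. Underhill and Smith (2016, Theorem 1) give a computable correction for this bias, and use it to define the BPSIC.

Their proof splits the bias into three expectations. It imports two lemmas, one on the asymptotic normality of the posterior mode and one on the expected second moment of the posterior, and feeds them into second order expansions about two different points. The remaining first order terms are then removed using three covariance assumptions.

Most of this can be avoided. The observed and expected scores have the same limiting curvature, so their difference is locally linear and its expectation can be read off directly. Separately, the terms of the correction which are not traces form a Taylor remainder, and its posterior mean cancels one of the two traces. The difference between the bias and the remaining trace is the trace of the first covariance in the hypotheses. The only tools needed, including for the error terms, are Taylor's theorem, dominated convergence, the law of large numbers and the Cauchy–Schwarz inequality.

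Section 2 reviews earlier work and Section 3 states the theorem. Section 4 illustrates the regularity conditions, and Section 5 concludes. The complete proof is in the appendix.

## 2 Bias in utility based model selection

Expressing the optimism of an in-sample assessment as a covariance is an old idea; see Efron (2004). For the log likelihood at a point estimate, it underlies the trace correction of Takeuchi (1976) and the extension to general estimators by Konishi and Kitagawa (1996). Our calculation of the bias is the posterior averaged counterpart of theirs.

For the posterior averaged logarithmic score, Ando (2007) derived the criterion which the BPSIC generalises. Watanabe (2009) and Zhou (2020) obtain Takeuchi's trace as the bias in that case, by expanding the observed and expected log likelihoods separately to second order. Like Watanabe, we measure scores relative to their value at the best fitting parameter.

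For general losses, Iba and Yano (2022) justify a different correction, based on posterior covariances, under a condition on the remainder of a leave-one-out expansion. Kepplinger et al. (2026) study updating with one score and evaluating with another, but at the scale $n^{-1/2}$, where the bias considered here is not visible.

Two further devices below are classical. The dominated convergence step is the elementary core of Laplace's method (see Kass et al. (1990)), and Section 4.2 follows the consistency argument of Wald (1949). Both are written out, so no result from these papers is assumed.

## 3 Score based bias correction

Let $y=(y_1,\dots,y_n)$ and $z$ be independent observations from the true distribution. The candidate model $f_t$, $t\in\Theta\subseteq\mathbb R^p$, may be misspecified, and has a fixed prior density $\pi$. We write $\theta$ for a draw from the posterior, $\hat\theta_n$ for the posterior mode and $\bar\theta_n$ for the posterior mean. The symbols $P$ and $E$ refer to the joint law of $(y,\theta)$, and $E[X;A]$ means $E[X1_A]$.

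For a scoring rule $S$, put

$$
C_S(y\mid t)=\sum_{k=1}^n S(f_t,y_k),\qquad s(t)=E_z[S(f_t,z)],
$$

$$
\ell_n(t)=\sum_{k=1}^n\log f_t(y_k)+\log\pi(t),\qquad h_n(t)=C_S(y\mid t)+\log\pi(t).
$$

The criterion uses the following quantities, all evaluated at $t=\hat\theta_n$:

$$
U_n^S=\frac{\nabla h_n}{n},\qquad J_n^S=-\frac{\nabla^2h_n}{n},\qquad J_n=-\frac{\nabla^2\ell_n}{n},\qquad I_n=\frac1n\sum_{k=1}^n u_ku_k^T,
$$

where $u_k=\nabla\log f_t(y_k)+\nabla\log\pi(t)/n$. The bias is

$$
b_S=E_y\Big[\tfrac1nE_{\theta|y}[C_S(y\mid\theta)]-E_zE_{\theta|y}[S(f_\theta,z)]\Big],
$$

and the correction of Underhill and Smith is

$$
\begin{aligned}
n\hat b_S={}&E_{\theta|y}[h_n(\theta)]-h_n(\hat\theta_n)-n(U_n^S)^T(\bar\theta_n-\hat\theta_n)\\
&+\tfrac12\operatorname{Tr}(J_n^SJ_n^{-1})+\operatorname{Tr}(J_n^SJ_n^{-1}I_nJ_n^{-1}).
\end{aligned}\tag{1}
$$

As in their paper, the derivatives and integrals in these definitions are taken to exist, and $E_z[\log f_t(z)]$ has a unique maximiser $\theta_0$. Their theorem states that $nb_S\approx n\hat b_S$ provided that

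- $n\operatorname{cov}(U_n^S,\hat\theta_n)\approx0$ and $n\operatorname{cov}(U_n^S,\bar\theta_n)\approx0$;
- $U_n^S$ and $\bar\theta_n-\hat\theta_n$ are uncorrelated.

Subtracting $S(f_{\theta_0},z)$ from the score changes none of $b_S$, $\hat b_S$ and $U_n^S$. After translating the parameter, we may therefore assume

$$
\theta_0=0,\qquad S(f_0,z)=0 .
$$

Underhill and Smith assume enough regularity for asymptotic normality and the Laplace approximation, without listing conditions. We make the regularity explicit, in the usual two parts.

**(R1) Local smoothness.** On a closed ball in $\Theta$ centred at $0$, $\log\pi$ is $C^2$. On this ball, each of $a(t,z)=\log f_t(z)$ and $a(t,z)=S(f_t,z)$ has a gradient in $t$ which is bounded by $M(z)$ and is $M(z)$-Lipschitz, where $M\ge1$ and $E_z[M^2]<\infty$. For almost every $z$, both functions are $C^2$ in some neighbourhood of $0$, which may depend on $z$. Of the matrices

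$$
\begin{aligned}
J&=-E_z[\nabla^2\log f_0(z)], & I&=E_z[\nabla\log f_0(z)\,\nabla\log f_0(z)^T],\\
J^S&=-E_z[\nabla^2S(f_0,z)], & K&=E_z[\nabla S(f_0,z)\,\nabla\log f_0(z)^T],
\end{aligned}
$$

$J$ is non-singular.

**(R2) Distant parameter values are negligible.** For every fixed $\delta>0$,

$$
E[X_n;|\theta|>\delta]+E[Y_n;|\hat\theta_n|>\delta]=o(1/n),
$$

where $X_n$ and $Y_n$ collect the quantities which the theorem averages:

$$
X_n=1+|\theta|+|s(\theta)|+\frac{|C_S(y\mid\theta)|+|\log\pi(\theta)|}{n},\qquad Y_n=1+|\hat\theta_n|^2+|U_n^S|^2 .
$$

**Theorem 1** *Under (R1) and (R2),*

$$
nb_S=n\hat b_S+n\operatorname{Tr}\operatorname{cov}(U_n^S,\hat\theta_n)+r_n,\tag{2}
$$

*where $r_n\to0$ in probability. Moreover, $E[|r_n|;G_n]\to0$ for events $G_n$ of probability $1-o(1/n)$. In particular, if $n\operatorname{cov}(U_n^S,\hat\theta_n)\to0$, then $n\hat b_S-nb_S\to0$ in both of these senses.*

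Note that:

1. The last assertion is the theorem of Underhill and Smith, with two of its three covariance assumptions dropped. By (2), the conclusion holds if and only if $n\operatorname{Tr}\operatorname{cov}(U_n^S,\hat\theta_n)\to0$.

2. The events $G_n$ appear because the conditions do not bound $J_n^{-1}$ on rare samples. If $n\hat b_S$ is uniformly integrable, then $E|r_n|\to0$ without any exclusion.

3. The Lipschitz condition in (R1) is a standard one for estimating equations (van der Vaart (1998), Theorem 5.21). It admits the Huber scores which Underhill and Smith recommend in place of piecewise linear ones. The score need not be proper, and $J^S$ may be singular.

4. Condition (R2) concerns only parameter values at a fixed distance from $\theta_0$, which any argument by Taylor expansion must neglect. It assumes no $n^{-1/2}$ rate and no limiting distribution. Section 4.2 derives it from textbook conditions without using second derivatives.

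## 4 Examples

This section illustrates the conditions and is not used in the proof.

### 4.1 Normal models

The simulations of Underhill and Smith use normal data, a normal location model with a possibly incorrect variance, and a normal prior. For the logarithmic, quadratic, Huber and quantile Huber scores, (R1) holds with $M(z)$ a multiple of $1+|z|$. A Huber score fails to be $C^2$ near $t=0$ for only two values of $z$.

Both $\theta$ and $\hat\theta_n$ are normal with mean and variance $O(1/n)$, so $P(|\theta|>\delta)$ and $P(|\hat\theta_n|>\delta)$ are exponentially small. Since $X_n$ and $Y_n$ have bounded second moments, Cauchy–Schwarz gives (R2).

### 4.2 Compact parameter spaces

Suppose that $\Theta$ is compact and convex, and that $\nabla\log\pi$ is bounded and $|\nabla a|\le M$ throughout $\Theta$. Then (R2) is automatic.

To see this, let $\bar M=n^{-1}\sum_kM(y_k)$. Both $X_n$ and $Y_n$ are bounded by a multiple of $\bar M^2$. By Lemma 2(iii) of the appendix, it suffices to show that $P(|\theta|>\delta)$ and $P(|\hat\theta_n|>\delta)$ are $o(1/n)$.

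Put $\lambda(t)=E_z[\log(f_t(z)/f_0(z))]$ and $\lambda_n(t)=(\ell_n(t)-\ell_n(0))/n$. Choose $\varepsilon>0$ with $\lambda\le-4\varepsilon$ on $|t|\ge\delta$, and a ball $B\subseteq\Theta$ about $0$ on which $\lambda\ge-\varepsilon$. The Lipschitz constant of $\lambda_n-\lambda$ is at most a multiple of $\bar M$. Applying Lemma 2(ii) to $\bar M$ and at the points of a finite net gives $\sup|\lambda_n-\lambda|\le\varepsilon$ with probability $1-o(1/n)$.

On that event $\lambda_n\le-3\varepsilon$ on $|t|\ge\delta$, while $\lambda_n\ge-2\varepsilon$ on $B$. Hence $|\hat\theta_n|<\delta$, and the posterior mass of $|t|\ge\delta$ is at most $e^{-n\varepsilon}\operatorname{vol}(\Theta)/\operatorname{vol}(B)$, as required.

### 4.3 Absolute loss

The theorem does not extend to unsmoothed piecewise linear scores. Take $N(0,1)$ data, the model $N(t,1)$, a flat prior and $S(f_t,z)=-|z-t|$, with $n\ge2$. Then $\hat\theta_n=\bar\theta_n=\bar y$, which is independent of $U_n^S=n^{-1}\sum_k\operatorname{sign}(y_k-\bar y)$. All three covariance assumptions therefore hold exactly.

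Since $J_n^S=0$ almost surely, Jensen's inequality gives $n\hat b_S\le0$. However, $y_k-\theta\sim N(0,1)$ and $z-\theta\sim N(0,1+2/n)$, so

$$
nb_S=n\big(\sqrt{1+2/n}-1\big)E|z|\to E|z|>0 .
$$

## 5 Discussion

The proof separates what the BPSIC correction estimates from what the bias is. With no covariance assumption, $nb_S$ tends to $\operatorname{Tr}(KJ^{-1})$, whereas $n\hat b_S$ tends to $\operatorname{Tr}(J^SJ^{-1}IJ^{-1})$. The only role of the covariance assumption is to make these two numbers equal.

For the logarithmic score we have $K=I$ and $J^S=J$, so equality is automatic and we recover Ando's result for a fixed prior. For other scores, when the assumption is in doubt, $\operatorname{Tr}(KJ^{-1})$ is the quantity to estimate.

## Appendix: Proof of Theorem

### A.1 Notation

We write $c$ for constants, and $o(x)$ for a quantity whose norm is at most $\varepsilon_nx$, where $\varepsilon_n\to0$ is non-random. Let $\bar M=n^{-1}\sum_kM(y_k)$, and define

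$$
D_n(t)=C_S(y\mid t)-ns(t),\qquad W=\frac{\nabla D_n(0)}{\sqrt n},\qquad Z=\frac1{\sqrt n}\sum_{k=1}^n\nabla\log f_0(y_k).
$$

Thus $D_n(0)=0$ and $nb_S=E[D_n(\theta)]$.

Condition (R1) justifies differentiation under $E_z$. Since $0$ maximises $E_z[\log f_t(z)]$, we have $E_z[\nabla\log f_0(z)]=0$, and $J$ is positive definite. So $W$ and $Z$ are standardised sums of centred i.i.d. vectors, with $E[ZZ^T]=I$ and $E[WZ^T]=K$.

The following two lemmas allow us to discard rare events.

**Lemma 2** *Let $\bar\xi$ be the average of $n$ i.i.d. variables with mean $\mu$ and finite variance, and let $N_n$ be any events.*

*(i) If $P(N_n)\to0$, then $E[(\bar\xi-\mu)^2;N_n]=o(1/n)$.*

*(ii) $P(|\bar\xi-\mu|>\varepsilon)=o(1/n)$ for every $\varepsilon>0$.*

*(iii) If $P(N_n)=o(1/n)$, then $E[\bar\xi^2;N_n]=o(1/n)$.*

**Proof.** Given $\eta>0$, split each centred variable into a bounded centred part and a centred part of variance at most $\eta$. The standardised sum of the bounded parts has bounded fourth moment. Cauchy–Schwarz then gives $nE[(\bar\xi-\mu)^2;N_n]\le c_\eta P(N_n)^{1/2}+2\eta$, which proves (i). For (ii), apply (i) to $N_n=\{|\bar\xi-\mu|>\varepsilon\}$. For (iii), use $\bar\xi^2\le2\mu^2+2(\bar\xi-\mu)^2$. ■

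**Lemma 3** *There are $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$, and events $G_n$ determined by $y$, with the following properties.*

*(a) On $G_n$, we have $|\hat\theta_n|\le\delta_n/2$ and $\bar M\le c$, and the maps*

$$
\frac{\nabla\ell_n(t)}n+Jt,\qquad \frac{\nabla h_n(t)}n+J^St,\qquad \frac{\nabla D_n(t)}n
$$

*have Lipschitz constants $o(1)$ on $|t|\le\delta_n$.*

*(b) With $A_n=G_n\cap\{|\theta|\le\delta_n\}$, we have $E[X_n+Y_n;A_n^c]=o(1/n)$.*

**Proof.** First fix a small $\delta$ in place of $\delta_n$. Let $\omega_\delta(z)$ be the Lipschitz constant of $\nabla a(t,z)-\nabla^2a(0,z)t$ on $|t|\le\delta$, maximised over the two functions $a$ in (R1). Then $\omega_\delta\le2M$, and $\omega_\delta\to0$ almost surely as $\delta\to0$. Hence $E_z[\omega_\delta]\to0$.

Let $G_n$ be the event that $|\hat\theta_n|\le\delta/2$ and that the sample means of $M$, $\omega_\delta$ and the two Hessians $\nabla^2a(0,\cdot)$ are within $\delta$ of their expectations. On $G_n$, the triangle inequality bounds the three Lipschitz constants by $2E_z[\omega_\delta]+2\delta+c/n$.

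By (R2) and Lemma 2(ii), $P(A_n^c)=o(1/n)$. Also, $X_n\le c\bar M^2$ when $|\theta|\le\delta$, and $Y_n\le c\bar M^2$ when $|\hat\theta_n|\le\delta$. So (R2) and Lemma 2(iii) give (b) for each fixed $\delta$. It remains true for $\delta=\delta_n\to0$ sufficiently slowly, and (a) then holds as well. ■

By (b), $P(A_n^c)=o(1/n)$. Lemma 2(i) therefore gives

$$
E[|Z|^2+|W|^2;A_n^c]\to0.\tag{3}
$$

### A.2 Proof of Theorem 1

**Approximating the covariance**

On $G_n$ we have $\nabla\ell_n(\hat\theta_n)=0$. Comparing the first map in (a) at $\hat\theta_n$ and at $0$ gives $J\sqrt n\,\hat\theta_n=Z+o(1+\sqrt n|\hat\theta_n|)$. Solving this, and then making the same comparison for the second map, we obtain

$$
\begin{aligned}
\sqrt n\,\hat\theta_n&=J^{-1}Z+o(1+|Z|),\\
\sqrt n\,\big(U_n^S-\nabla s(0)\big)&=W-J^SJ^{-1}Z+o(1+|Z|).
\end{aligned}\tag{4}
$$

Off $G_n$, the squared norms of the left sides are at most $cnY_n$. By (b) and (3), the errors in (4) thus tend to zero in mean square over the whole sample space. Hence

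$$
n\operatorname{cov}(U_n^S,\hat\theta_n)\to KJ^{-1}-J^SJ^{-1}IJ^{-1}.\tag{5}
$$

**Approximating the posterior moments**

Put $v=\sqrt n(\theta-\hat\theta_n)$ and

$$
R_n=h_n(\theta)-h_n(\hat\theta_n)-n(U_n^S)^T(\theta-\hat\theta_n).
$$

Integrating the three maps in (a) along line segments shows that, on $A_n$,

$$
\begin{aligned}
\ell_n(\theta)-\ell_n(\hat\theta_n)&=-\tfrac12v^TJv+o(|v|^2),\\
R_n&=-\tfrac12v^TJ^Sv+o(|v|^2),\\
D_n(\theta)&=\sqrt n\,W^T\theta+o(n|\theta|^2).
\end{aligned}\tag{6}
$$

For $y\in G_n$, let $E^*$ denote posterior expectation conditional on $|\theta|\le\delta_n$. Under $E^*$, the unnormalised density of $v$ is $\exp\{-\tfrac12v^TJv+o(|v|^2)\}$ on a set containing $|v|\le\sqrt n\,\delta_n/2$, and zero elsewhere. Along any sequence of samples $y\in G_n$, it converges pointwise to $\exp(-\tfrac12v^TJv)$ and is eventually bounded by $\exp(-\tfrac14v^TJv)$. Dominated convergence gives, uniformly on $G_n$,

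$$
E^*[v]=o(1),\qquad E^*[vv^T]=J^{-1}+o(1).\tag{7}
$$

**Approximating the bias**

Substitute $\sqrt n\,\theta=\sqrt n\,\hat\theta_n+v$ in the last line of (6). By (4) and (7), on $G_n$,

$$
E^*[D_n(\theta)]=W^TJ^{-1}Z+o(1+|Z|^2+|W|^2).
$$

Since $|D_n(\theta)|\le nX_n$, property (b) lets us discard $A_n^c$ from $E[D_n(\theta)]$. Using (3), we obtain

$$
nb_S=E[W^TJ^{-1}Z;A_n]+o(1)\to\operatorname{Tr}(KJ^{-1}).\tag{8}
$$

**Approximating the correction**

The first line of (1) is exactly $E_{\theta|y}[R_n]$. On $G_n$, (6) and (7) give

$$
E^*[R_n]=-\tfrac12\operatorname{Tr}(J^SJ^{-1})+o(1).
$$

Also $|R_n|\le cnX_n$ on $G_n$, because $\bar M\le c$ there. So by (b),

$$
E\big[\,|E_{\theta|y}[R_n]-E^*[R_n]|\,;G_n\big]\le cnE[X_n;A_n^c]\to0.
$$

Differentiating the first two maps in (a) at $\hat\theta_n$ gives $J_n=J+o(1)$ and $J_n^S=J^S+o(1)$ on $G_n$. There we also have $u_k=\nabla\log f_0(y_k)+o(M(y_k))$, so the law of large numbers in $L^1$ gives $E[\|I_n-I\|;G_n]\to0$. The first line of (1) therefore cancels the half trace in the limit, and

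$$
E\Big[\big|n\hat b_S-\operatorname{Tr}(J^SJ^{-1}IJ^{-1})\big|;G_n\Big]\to0.\tag{9}
$$

Combining (8), (9) and the trace of (5) proves (2). ■

The restatement in the appendix of Underhill and Smith (2016) uses the population matrices evaluated at $\hat\theta_n$ in place of $I_n$, $J_n$ and $J_n^S$. On $G_n$ these differ from $I$, $J$ and $J^S$ by at most $E_z[\omega_{\delta_n}]+c\delta_n$, so the same proof covers that version.

## References

Ando, T. (2007). "Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models." *Biometrika*, 94(2): 443–458.

Efron, B. (2004). "The estimation of prediction error: covariance penalties and cross-validation." *Journal of the American Statistical Association*, 99(467): 619–632.

Iba, Y. and Yano, K. (2022). "Posterior covariance information criterion for arbitrary loss functions." *arXiv:2206.05887*.

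Kass, R., Tierney, L., and Kadane, J. (1990). "The validity of posterior expansions based on Laplace's method." In Geisser, S., Hodges, J., Press, S., and Zellner, A. (eds.), *Bayesian and Likelihood Methods in Statistics and Econometrics*, 473–488. North-Holland.

Kepplinger, D., Vidyashankar, A., and Dey, D. (2026). "Uniform inference for Bayesian prediction and model comparison." *arXiv:2612.44090*.

Konishi, S. and Kitagawa, G. (1996). "Generalised information criteria in model selection." *Biometrika*, 83(4): 875–890.

Takeuchi, K. (1976). "Distribution of informational statistics and a criterion of model fitting" (in Japanese). *Suri-Kagaku*, 153: 12–18.

Underhill, N. and Smith, J. (2016). "Context-dependent score based Bayesian information criteria." *Bayesian Analysis*, 11(4): 1005–1033.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). "Note on the consistency of the maximum likelihood estimate." *Annals of Mathematical Statistics*, 20(4): 595–601.

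Watanabe, S. (2009). "Equations of states in statistical learning for a nonparametrizable and regular case." *arXiv:0906.0211*.

Zhou, S. (2020). "Posterior averaging information criterion." *arXiv:2009.09248*.
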